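# Exact local conditions for distributed $\mathcal H_\infty$ control from noisy input-state data below a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available conditions for distributed $\mathcal H_\infty$ control from noisy input-state data are only sufficient and, for output feedback, not convex. We give convex conditions that are also necessary. Suppose that the data have full rank and that the noise obeys an explicit bound relative to the performance level. Then some linear time-invariant controller achieves this level for all systems compatible with the data if and only if a hierarchy of LMIs is feasible at some level. No common storage function is imposed. Every subsystem has its own LMIs, and their solutions combine into a distributed controller. For a fixed margin and bounded local data, on bounded-degree graphs with property A (planar graphs, for instance), the local problems and controllers have sizes that are large but independent of the number of subsystems. The noise bound is sharp: once it is relaxed by any factor greater than one, local tests fail and the problem becomes NP-hard on a class of such graphs. For analysis, we obtain exact local conditions at every noise level.

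## I. Introduction

Large networks are often easier to measure than to model. A record of inputs and states, together with a noise bound, confines each subsystem to a set of models, and a guarantee must hold for every combination of these models. A test for such a guarantee should be scalable. Ideally it should also be lossless, so that a failure can be blamed on the data rather than on the test.

For an unstructured system, the matrix S-lemma gives necessary and sufficient conditions for performance with a common quadratic storage function [2], [3]; see [4] for output feedback. Steentjes, Lazar and Van den Hof [1] treated interconnected systems, building on the distributed control framework of [5]. Their conditions for analysis [1, Proposition IV.1] and synthesis [1, Proposition V.1] are scalable but only sufficient. They use one additive storage function for all compatible systems, and the synthesis conditions are LMIs only after one multiplier per subsystem is fixed. Later work on structured data-based design [6]–[8] also relies on common quadratic certificates.

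System level synthesis [9], [10] optimizes over closed-loop maps instead of storage functions. It gives exact convex conditions for $\ell_\infty$-induced performance under unstructured time-varying uncertainty [11]. For known models on graphs of polynomial growth, it gives near-optimal LQR controllers whose local complexity is independent of the network size [12]. To our knowledge, no convex, scalable and lossless conditions have been published for the problem of [1].

In this paper, we derive such conditions and show where they cease to exist. The contributions are the following.

- **M1.** We give necessary and sufficient local conditions for $\mathcal H_\infty$ analysis at every noise level (Proposition IV.1).
- **M2.** Below a noise threshold, we give decoupled LMIs that are necessary and sufficient for output-feedback synthesis (Proposition V.1). Necessity holds against all linear time-invariant controllers, including centralized ones of any order. For a fixed margin and bounded local data, the local sizes are independent of the network size on bounded-degree graphs with property A.
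- **M3.** We prove that the threshold cannot be raised by any factor (Proposition VI.1).
- **M4.** We prove that lossless local tests require property A (Proposition VI.2).

Several ingredients are borrowed. The parameterization of closed-loop maps is from [9], and the use of approximate responses is from [10]. The convex-concave form of the $\mathcal H_\infty$ constraint appears in [13], where it is linearized. Localization by a slowly varying partition of unity is standard in operator theory [14]–[16], and M1 adapts it. Hardness results for robust control are classical [21]; the point of M3 is that hardness starts immediately above the threshold, at a fixed margin.

Section II states the problem and Section III introduces the localization tool. Sections IV and V treat analysis and synthesis. Section VI contains the impossibility results, Section VII gives two examples, and Section VIII concludes.

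### Basic nomenclature

The unit circle is $\mathbb T$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a Hermitian matrix $\Pi$ we write $\Pi(s):=s^*\Pi s$. The set of vertices within distance $r$ of a vertex $c$ is $\mathcal B_c^r$.

Vectors and matrices are partitioned according to the vertices. A matrix $M$ has *range* $h$ if $M_{ij}=0$ whenever $i$ and $j$ are more than $h$ apart. We write $\|M\|_{\mathcal G}$ for the spectral norm of the matrix with entries $\|M_{ij}\|$. This norm is submultiplicative and dominates $\|M\|$. For range one and maximum degree $d$, it is at most $(d+1)\max\|M_{ij}\|$.

## II. Preliminaries

As in [1], consider $L$ subsystems on a connected graph $\mathcal G=(\mathcal V,\mathcal E)$:

$$
\begin{aligned}
x_i(k+1)&=A_ix_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+w_i,\\
y_i&=C_ix_i+D_iu_i,\\
z_i&=C_i^zx_i+\sum_{j\in\mathcal N_i}C_{ij}^zx_j+D_i^zu_i .
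\end{aligned}\tag{1}
$$

The output matrices are known, and $D_i=0$ in the control problem. We put $p:=\operatorname{col}(x,u)$ and $p_{[i]}:=\operatorname{col}(x_i,x_{\mathcal N_i},u_i)$, and write $z=Hp$.

The matrix $M_i:=[A_i\ A_{\mathcal N_i}\ B_i]$ is unknown. The data satisfy $X_i^+=M_iZ_i+W_i$, where $Z_i$ collects the samples of $p_{[i]}$ and has full row rank. The noise satisfies

$$
W_iQ_w^iW_i^\top+W_iS_w^i+(W_iS_w^i)^\top+R_w^i\ge0,\qquad Q_w^i<0 .
$$

Completing the square, cf. [3], shows that the compatible matrices form the set

$$
\Sigma_{\mathcal D}^i=\{\hat M_i+E_i\Upsilon_iF_i\mid\|\Upsilon_i\|\le1\},\tag{2}
$$

with $F_i=(-Z_iQ_w^iZ_i^\top)^{-1/2}$ and with $\hat M_i$ and $E_i\ge0$ computed from local data. The compatible networks are therefore $[A\ B]=[\hat A\ \hat B]+\Delta$ with $\Delta\in\boldsymbol\Delta$. The set $\boldsymbol\Delta$ is compact and convex, contains $0$, and consists of matrices of range one.

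A *controller* is a finite-dimensional linear time-invariant system from $y$ to $u$. It is *distributed* if it is a well-posed interconnection

$$
\operatorname{col}(\xi_i(k+1),o_i,u_i)=\Theta_i\operatorname{col}(\xi_i,s_i,y_i),\qquad s_{ij}=o_{ji},\quad (i,j)\in\mathcal E .\tag{3}
$$

A controller *achieves* $\gamma$ if, for every compatible network, the closed loop is internally stable and the channel $w\to z$ has $\mathcal H_\infty$ norm less than $\gamma$. It does so with *margin* $\kappa>1$ if, in addition, for every compatible network:

- the squared norm of $w\to z$ is at most $(1-1/\kappa)\gamma^2$;
- the map from $w$ and an additive perturbation of $y$ to $p$ has norm at most $\kappa$.

By compactness, every controller that achieves $\gamma$ has a finite margin.

**Remark II.1.** Every collection of sets (2) with $F_i>0$ arises from data. Take any sequences for which the $Z_i$ have full row rank, choose $\Omega_i>0$ with $Z_i\Omega_iZ_i^\top=F_i^{-2}$, and put $W_i^0:=X_i^+-\hat M_iZ_i$. Then the noise bound $(W_i-W_i^0)\Omega_i(W_i-W_i^0)^\top\le E_i^2$ yields (2).

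Sets with singular $F_i\ge0$, such as segments, can be *thickened* by adding $\varrho I$ to $E_i$ and $F_i$. The new set contains the old one and lies within $O(\varrho)$ of it. By the small-gain theorem, a margin $\kappa$ becomes at most $2\kappa$ if $\varrho$ is small in terms of $\kappa$, the degrees and the local norms.

## III. Inferring global inequalities from local ones

A *partition of radius $r$* is a family of functions $\varphi_c:\mathcal V\to[0,1]$, $c\in\mathcal V$, such that $\varphi_c$ vanishes outside $\mathcal B_c^r$ and $\sum_c\varphi_c(i)^2=1$ for all $i$. Define

$$
\eta(r):=\min_\varphi\max_{(i,j)\in\mathcal E}\Big(\sum_c(\varphi_c(i)-\varphi_c(j))^2\Big)^{1/2}.
$$

On every graph, $\eta(r)=0$ once $r$ reaches the diameter. A class of graphs has *property A* [14] if $\eta(r)\to0$ uniformly over the class. On cycles, normalized indicators of balls give $\eta(r)^2\le2/(2r+1)$. Planar graphs of bounded degree have property A [17].

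Fix a minimizing partition. Let $\varphi_c$ act on vectors by multiplying block $i$ by $\varphi_c(i)$, and define $Vs:=\operatorname{col}_c(\varphi_cs)$. Then $V^\top V=I$.

**Lemma III.1 (Approximate commutation).** *If $M$ has range $h$, then*

$$
\|(I\otimes M)V-VM\|\le h\eta(r)\|M\|_{\mathcal G},
$$

*and the same bound holds for $V^\top(I\otimes M)-MV^\top$.*

*Proof.* Block $(c,i)$ of $((I\otimes M)V-VM)s$ is $\sum_j(\varphi_c(j)-\varphi_c(i))M_{ij}s_j$. For fixed $i$, its norm over $c$ is at most $h\eta(r)\sum_j\|M_{ij}\|\|s_j\|$, by the triangle inequality along shortest paths. Summing squares over $i$ gives the first bound. The second follows by taking adjoints. ∎

## IV. Interconnected system analysis

We treat two channels at once: $u\to y$ for (1), and $w\to z$ for (1) in closed loop with given $\Theta_i$. Let $d$ be the input of the channel, let $g$ collect the internal signals, and let $\mu$ be the delay variable. The equations take the form

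$$
N(\mu)g=\mu Gd,\qquad\text{output}=J\operatorname{col}(g,d).
$$

In open loop, $g=x$, $N(\mu)=I-\mu A$ and $G=B$. In closed loop, $g=(x,\xi,o,u)$. In both cases the matrices have range one, and only their $i$th block row depends on $M_i$. The network is well-posed and stable exactly when $N(\mu)$ is invertible for all $|\mu|\le1$.

Let $b_0\ge1$ bound $\|[N(\mu)\ \ {-\mu G}]\|_{\mathcal G}$ and $\gamma^{-1}\|J\|_{\mathcal G}$ for all $|\mu|\le1$ and all compatible networks. For $\nu\ge1$, define

$$
\Xi(g,d):=\nu\|N(\mu)g-\mu Gd\|^2+\|d\|^2-\gamma^{-2}\|J\operatorname{col}(g,d)\|^2 .
$$

Let $\Xi_c$ be the principal submatrix of $\Xi$ on $\mathcal B_c^r$. The condition at vertex $c$ is

$$
\Xi_c\ge\nu^{-1}I\quad\text{for all }|\mu|\le1\text{ and all }M_i\in\Sigma_{\mathcal D}^i,\ i\in\mathcal B_c^{r+1}.\tag{4}
$$

**Proposition IV.1 (Performance from local data).** *Let $12b_0^2\nu^2\eta(r)\le1$.*

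1. *If (4) holds for all $c$, then every compatible network is well-posed and stable, with $\mathcal H_\infty$ norm less than $\gamma$.*
2. *Suppose that every compatible network satisfies $\|N(\mu)^{-1}\|\le\kappa$ for $|\mu|\le1$ and has squared norm at most $(1-1/\kappa)\gamma^2$. If $\nu\ge6b_0^2\kappa^3$, then (4) holds for all $c$.*

*Proof.* We have $\|\Xi\|_{\mathcal G}\le3\nu b_0^2$, and (4) gives $V^\top(I\otimes\Xi)V\ge\nu^{-1}I$. Lemma III.1 with $h=2$ yields $\Xi\ge(2\nu)^{-1}I$. Taking $d=0$ shows that $N(\mu)$ is injective. Taking $N(\mu)g=\mu Gd$ gives the norm bound.

For the second claim, put $f:=N(\mu)g-\mu Gd$. By the maximum principle,

$$
\gamma^{-1}\|J\operatorname{col}(g,d)\|\le(1-1/\kappa)^{1/2}\|d\|+b_0\kappa\|f\|.
$$

By Young's inequality, the square of the right side is at most $(1-\frac1{2\kappa})\|d\|^2+3b_0^2\kappa^3\|f\|^2$. Hence $\Xi(g,d)\ge(\|f\|^2+\|d\|^2)/(2\kappa)$. Also $\|g\|\le\kappa(\|f\|+b_0\|d\|)$, so $\|g\|^2+\|d\|^2\le3b_0^2\kappa^2(\|f\|^2+\|d\|^2)$. Thus $\Xi\ge\nu^{-1}I$. ∎

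By compactness, the conclusion of the first claim implies the hypothesis of the second for some $\kappa$. So (4), for some admissible $\nu$ and $r$, is necessary and sufficient. The proof also shows that it is enough to check (4) on a finite grid that approximates $\Xi_c$ within $1/(4\nu)$.

With the $\Theta_i$ as unknowns, (4) characterizes the successful controllers of any prescribed dimensions, including those used in [1]. This characterization is not convex. The next section gives one that is.

## V. Distributed controller synthesis from data

Define

$$
S(\lambda):=[\lambda I-\hat A\ \ {-\hat B}],\qquad R(\lambda):=\operatorname{col}(\lambda I-\hat A,\,-C).
$$

The *noise condition with factor $\theta$* asks for a $\tau\ge0$ such that

$$
\|\Delta p\|^2\le\theta^2\gamma^{-2}\|Hp\|^2+\tau^2\|S(\lambda)p\|^2\tag{5}
$$

for all $\Delta\in\boldsymbol\Delta$, $\lambda\in\mathbb T$ and complex $p$. Our threshold is $\theta=1$. It says that, along oscillations of the central model, the one-step prediction error is at most $\|z\|/\gamma$.

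**Remark V.1.** The threshold does not tighten as $L$ grows. If $z=p$, the degrees are at most $d$, and $W_iW_i^\top\le N\sigma^2I$, then it holds with $\tau=0$ whenever $Z_iZ_i^\top\ge(d+1)\gamma^2N\sigma^2I$ for all $i$.

If $z=x$, as in [1, Example 2], and $\hat B$ is invertible, then $\|p\|\le c(\|z\|+\|Sp\|)$ with $c=1+\|\hat B^{-1}\|(1+\|\hat A\|)$. The threshold then holds whenever $\gamma c\max\|\Delta\|<1$.

We say that the problem has *local size* $b\ge1$ if $b$ bounds the degrees, the dimensions of the local signals, $\tau$, and the norms $\|\cdot\|_{\mathcal G}$ of $S(\lambda)$, $R(\lambda)$, $\gamma^{-1}H$ and $\Delta$, for all $\lambda\in\mathbb T$ and $\Delta\in\boldsymbol\Delta$.

### A. The local LMIs

Assume (5) with $\theta=1$ and fix $\nu\ge10b^4$. Restrict each $\Upsilon_i$ in (2) to a finite $\nu^{-5}$-net of the unit ball. For each resulting $\Delta'$, define

$$
\Pi_\lambda(e,p):=\|e-\Delta'p\|^2-\gamma^{-2}\|Hp\|^2-\tau^2\|S(\lambda)p-e\|^2-\nu^{-3}(\|e\|^2+\|p\|^2).\tag{6}
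$$

The variable $e$ stands for $w+\Delta p$, the total disturbance acting on the central model. The family $\mathcal P$ of these forms has three properties.

- **(P1)** Each $\Pi_\lambda$ has range two, $\|\Pi_\lambda\|_{\mathcal G}\le\nu$, and $\|\Pi_\lambda-\Pi_{\lambda'}\|\le\nu|\lambda-\lambda'|$ on $\mathbb T$.
- **(P2)** $\Pi_\lambda(0,p)\le0$, so $\Pi_\lambda(e,p)$ is concave in $p$.
- **(P3)** For each $\Delta\in\boldsymbol\Delta$, some $\Pi\in\mathcal P$ satisfies $\Pi_\lambda(e,p)\le\|e-\Delta p\|^2-\gamma^{-2}\|Hp\|^2$.

For (P1), the norm is at most $(1+b)^2+b^2+b^2(1+b)^2+1\le10b^4$, and the Lipschitz constant is at most $2b^2(1+b)$. Property (P2) follows from (5). For (P3), note that $\|E_i\|\|F_i\|\le b$, so some $\Delta'$ has $\|\Delta-\Delta'\|\le b\sqrt{b+1}\,\nu^{-5}\le\nu^{-4}$. Replacing $\Delta'$ by $\Delta$ changes the first term of (6) by at most $2(1+b)\nu^{-4}(\|e\|^2+\|p\|^2)$, which the last term absorbs.

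A *response* is a stable real-rational matrix

$$
\Phi(\lambda)=\sum_{t\ge0}\Phi[t]\lambda^{-t}=\begin{bmatrix}\Phi_{xe}&\Phi_{xy}\\ \Phi_{ue}&\Phi_{uy}\end{bmatrix}
$$

in which all blocks except $\Phi_{uy}$ are strictly proper. It has *length* $T$ if $\Phi[t]=0$ for $t>T$. Its first block column is $\Phi_e$, and its residuals are

$$
\Gamma_1:=S\Phi-[I\ \ 0],\qquad\Gamma_2:=\Phi R-\operatorname{col}(I,0).
$$

Let $I_{\mathcal B}$ be the coordinate projection onto $\mathcal B\subseteq\mathcal V$. We call $\Phi$ an *$\varepsilon$-certificate on $\mathcal B$* if, for all $\lambda\in\mathbb T$ and $\Pi\in\mathcal P$,

$$
\|\Phi\|\le\nu,\qquad\|\Gamma_1I_{\mathcal B}\|\le\varepsilon,\qquad\|\Gamma_2I_{\mathcal B}\|\le\varepsilon,\tag{7}
$$

$$
\Pi_\lambda(e,\Phi_ee)\ge(\nu^{-1}-\varepsilon)\|e\|^2\quad\text{for all }e\text{ supported on }\mathcal B .\tag{8}
$$

Choose $r$ and $T$ such that

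$$
\max\{\eta(r),1/T\}\le\nu^{-13}.\tag{9}
$$

**Problem $\mathcal L_c$.** Find a response $\Phi^c$ of length $T$, with nonzero blocks only in the rows and columns $\mathcal B_c^{3r+1}$, that is a $\nu^{-9}$-certificate on $\mathcal B_c^r$.

This problem uses only the data in $\mathcal B_c^{3r+2}$, and different vertices share no unknowns. It is a finite system of LMIs. To see this, write $\Pi=\left[\begin{smallmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{12}^*&-\Omega\end{smallmatrix}\right]$, with $e$ restricted to $\mathcal B_c^r$ and $p$ to $\mathcal B_c^{3r+1}$. By (P2), $\Omega\ge0$, so (8) is equivalent to

$$
\begin{bmatrix}\Pi_{11}+\Pi_{12}\Phi_e+\Phi_e^*\Pi_{12}^*-(\nu^{-1}-\varepsilon)I&\Phi_e^*\Omega\\ \Omega\Phi_e&\Omega\end{bmatrix}\ge0 .
$$

The bounds (7) have similar Schur complement forms. Each constraint asks that a trigonometric matrix polynomial, affine in the unknowns, be positive semidefinite on $\mathbb T$. By the matrix Fejér–Riesz theorem [18], this holds exactly when the polynomial equals $\psi^*Y\psi$ for some $Y\ge0$, where $\psi=\operatorname{col}(I,\lambda^{-1}I,\dots)$ has the same degree.

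From solutions $\Phi^c$ we form

$$
\Phi:=\sum_c\varphi_c\Phi^c\varphi_c\tag{10}
$$

and the controller

$$
\begin{aligned}
\zeta(k)&=-\sum_{t=2}^T\Phi_{xe}[t]\zeta(k+1-t)-\sum_{t=1}^T\Phi_{xy}[t]y(k+1-t),\\
u(k)&=\sum_{t=1}^T\Phi_{ue}[t]\zeta(k-t)+\sum_{t=0}^T\Phi_{uy}[t]y(k-t).
\end{aligned}\tag{11}
$$

This controller has the form (3). Vertex $i$ stores $T$ past values of $\zeta_i$ and $y_i$. Since $\Phi$ has range $2r$, it suffices to relay these values and $y_i(k)$ along shortest paths of length at most $2r$, using the feedthrough from $s_j$ to $o_j$. No algebraic loop arises.

**Proposition V.1 (Distributed control from local data).** *Let the noise condition hold with $\theta=1$, let the local size be $b$, let $\nu\ge10b^4$, and let (9) hold.*

1. *If every $\mathcal L_c$ is feasible, then the distributed controller (10)–(11), built from any solutions, achieves $\gamma$.*
2. *If some controller, of any order and structure, achieves $\gamma$ with margin $\kappa$, and $\nu\ge10b^4\kappa^3$, then every $\mathcal L_c$ is feasible.*

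*Hence, on every graph, a controller achieving $\gamma$ exists if and only if all $\mathcal L_c$ are feasible for some such $\nu$, $r$, $T$. On a class with property A, the size of each $\mathcal L_c$ and the dimensions of each $\Theta_i$ can be bounded in terms of $b$, $\kappa$ and the class, independently of $L$.*

### B. Proof of Proposition V.1

The following lemmas use only (P1)–(P3), $\nu\ge10$ and $\|S\|_{\mathcal G},\|R\|_{\mathcal G}\le\nu$.

**Lemma V.1 (Gluing).** *If each $\Phi^c$ is an $\varepsilon$-certificate on $\mathcal B_c^r$, then (10) is an $(\varepsilon+5\nu^3\eta(r))$-certificate on $\mathcal V$.*

*Proof.* Write $\eta=\eta(r)$ and $\Psi:=\operatorname{diag}_c\Phi^c$. Then $\Phi=V^\top\Psi V$, so $\|\Phi\|\le\nu$. With $\Gamma_1^c,\Gamma_2^c$ the residuals of $\Phi^c$,

$$
\begin{aligned}
\Gamma_1&=V^\top(\operatorname{diag}_c\Gamma_1^c)V+(SV^\top-V^\top(I\otimes S))\Psi V,\\
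\Gamma_2&=V^\top(\operatorname{diag}_c\Gamma_2^c)V+V^\top\Psi(VR-(I\otimes R)V).
\end{aligned}
$$

As $\varphi_c$ is supported on $\mathcal B_c^r$, Lemma III.1 bounds both norms by $\varepsilon+\nu^2\eta$.

For (8), fix $e$ and put

$$
s:=\operatorname{col}_c(\varphi_ce,\Phi_e^c\varphi_ce),\qquad s_0:=V^\top s=(e,\Phi_ee),\qquad s_1:=s-Vs_0 .
$$

Then $V^\top s_1=0$ and $\|s_0\|^2+\|s_1\|^2=\|s\|^2\le(1+\nu^2)\|e\|^2$. The vector $s_1$ measures the disagreement between the local solutions, and it need not be small. However, its $e$-components vanish, so $s_1^*(I\otimes\Pi_\lambda)s_1\le0$ by (P2). Expanding $s=Vs_0+s_1$ and using Lemma III.1, we obtain

$$
\begin{aligned}
(\nu^{-1}-\varepsilon)\|e\|^2&\le s^*(I\otimes\Pi_\lambda)s\\
&\le\Pi_\lambda(s_0)+2\nu\eta\,(\|s_0\|^2+2\|s_0\|\|s_1\|)\\
&\le\Pi_\lambda(s_0)+4\nu\eta(1+\nu^2)\|e\|^2 .
\end{aligned}
$$

Since $4\nu(1+\nu^2)\le5\nu^3$, the claim follows. ∎

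**Lemma V.2 (Finite length).** *If a $0$-certificate on $\mathcal V$ exists, then so does a $(4\nu^3/T)$-certificate of length $T$.*

*Proof.* The Fejér–Korovkin kernel [19] is an even, nonnegative trigonometric polynomial of degree $T$, with mean one and first Fourier coefficient $\cos\frac{\pi}{T+2}$. Let $\omega\in\mathbb T$ have this density. Then $\mathbb E|1-\omega|\le(2-2\cos\frac\pi{T+2})^{1/2}\le\pi/T$.

The average $\tilde\Phi(\lambda):=\mathbb E\,\Phi(\lambda\omega)$ is a response of length $T$ and norm at most $\nu$. Since $S$ and $R$ are $1$-Lipschitz, its residuals are at most $\nu\pi/T$. By Jensen's inequality and (P1),

$$
\Pi_\lambda(e,\tilde\Phi_e(\lambda)e)\ge\mathbb E\,\Pi_\lambda(e,\Phi_e(\lambda\omega)e)\ge\big(\nu^{-1}-\nu(1+\nu^2)\pi/T\big)\|e\|^2 .
$$

Both losses are at most $4\nu^3/T$. ∎

**Lemma V.3 (Realization).** *If $\Phi$ is a $2\nu^{-9}$-certificate on $\mathcal V$ of length $T$, then (11) achieves $\gamma$.*

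*Proof.* The proof is given in Appendix I. ∎

*Proof of Proposition V.1.* The first claim follows from (9) and Lemmas V.1 and V.3.

For the second, let $\Phi$ be the closed-loop map of the central model from $e$ and a perturbation of $y$ to $p$. If $K$ is the transfer matrix of the controller, then

$$
\Phi=\begin{bmatrix}\lambda I-\hat A&-\hat B\\-KC&I\end{bmatrix}^{-1}\begin{bmatrix}I&0\\0&K\end{bmatrix}.
$$

Thus $\Phi$ is a response with $\Gamma_1=0$, $\Gamma_2=0$ and $\|\Phi\|\le\kappa$.

Given $e$ and $\Delta'$, the vector $p=\Phi_ee$ is also the response of the network $\Delta'$ to $w=e-\Delta'p$. Hence $\|w\|^2-\gamma^{-2}\|Hp\|^2\ge\|w\|^2/\kappa$ and $\|e\|\le2b\kappa\|w\|$. Since $Sp=e$,

$$
\Pi_\lambda(e,p)\ge\Big(\frac1{4b^2\kappa^3}-\frac{2\kappa^2}{\nu^3}\Big)\|e\|^2\ge\nu^{-1}\|e\|^2 .
$$

So $\Phi$ is a $0$-certificate on $\mathcal V$. Apply Lemma V.2, and then Lemma V.1 with all $\Phi^c$ equal. By (9), the result is a $\nu^{-9}$-certificate on $\mathcal V$ of length $T$ and range $2r$.

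Set its columns outside $\mathcal B_c^{r+1}$ to zero. This does not increase its norm. Since $R$ has range one, it does not affect the remaining constraints on $\mathcal B_c^r$. We have obtained a solution of $\mathcal L_c$.

Finally, (9) can be met on every graph, and under property A it can be met with $r$ depending only on $\nu$ and the class. ∎

**Remark V.2 (Arbitrary noise levels).** Without (5), the construction still covers every problem certified by the method of [1]. Fix $\alpha_i>0$ and let $\mathcal P$ consist of the single form

$$
\sum_i\Big(e_i^*(I+\alpha_i^{-1}E_i^2)^{-1}e_i-\alpha_i\|F_ip_{[i]}\|^2\Big)-\gamma^{-2}\|Hp\|^2 .
$$

Its first term is the minimum of $\|w_i\|^2+\alpha_i\|d_i\|^2$ subject to $e_i=w_i+E_id_i$. Taking $d_i=\Upsilon_iF_ip_{[i]}$ gives (P3). Property (P2) is immediate, and (P1) holds for large $\nu$. Hence the first claim of Proposition V.1 holds for this family.

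Now suppose that a closed loop of the central model, driven by $e_i=w_i+E_id_i$, is strictly dissipative, with any positive definite quadratic storage, for the supply

$$
\|w\|^2-\gamma^{-2}\|z\|^2+\sum_i\alpha_i\big(\|d_i\|^2-\|F_ip_{[i]}\|^2\big).
$$

This loop is stable, and evaluating the inequality at the minimizing $(w,d)$ shows that its response is a $0$-certificate for large $\nu$. So all $\mathcal L_c$ are feasible. The certificate of [1] is of this type, with an additive storage function.

## VI. Limits of local synthesis

In a *local test of radius $r$*, each vertex $c$ accepts or rejects. It knows $\mathcal G$ and $\gamma$, as well as $\Sigma_{\mathcal D}^i$ and the output matrices for $i\in\mathcal B_c^r$. On a set of problems, the test is *lossless at margin $\kappa$* if:

- all vertices accept whenever some controller achieves $\gamma$ with margin $\kappa$;
- some vertex rejects whenever no controller achieves $\gamma$.

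For $\theta=1$, fixed $b$ and $\kappa$, and a class with property A, Proposition V.1 gives such a test. Each $\mathcal L_c$ is a semialgebraic problem of bounded size. By quantifier elimination, the two cases are therefore separated with $O(L)$ arithmetic operations and comparisons on the matrices in (1)–(2). Both conclusions depend on $\theta\le1$.

**Proposition VI.1 (Sharpness of the noise threshold).** *There is a class of bounded-degree graphs with property A such that, for every $\theta>1$, there are $b$ and $\kappa$ with the following properties. On problems over this class that have local size $b$ and satisfy (5) with factor $\theta$:*

1. *no local test of any fixed radius is lossless at margin $\kappa$;*
2. *it is NP-hard to distinguish problems in which a static decentralized controller achieves $\gamma$ with margin $\kappa$ from problems in which no controller achieves $\gamma$.*

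*Proof.* The proof is given in Appendix II. ∎

**Proposition VI.2 (Necessity of property A).** *Let a class of bounded-degree graphs fail property A. Then there are $b$ and $\kappa$ such that no local test of any fixed radius is lossless at margin $\kappa$ on problems of local size $b$, even when $\boldsymbol\Delta=\{0\}$.*

*Proof.* The proof is given in Appendix III. ∎

## VII. Examples

### A. Example 1: No additive storage function exists

Take a cycle of even length, with $y=x$ and $z=p$. Let the central model be $x_i(k+1)=x_i+x_{i+1}+w_i$ for odd $i$, and $x_i(k+1)=u_i+w_i$ for even $i$.

The feedback $u_i=0$, $u_{i+1}=-x_i-x_{i+1}$, for odd $i$, splits the closed loop into identical nilpotent blocks. Fix $\gamma$ above their $\mathcal H_\infty$ norm. If all $\|E_i\|\|F_i\|$ are below a constant independent of $L$, then the threshold holds and this feedback has a margin independent of $L$. Proposition V.1 therefore succeeds with $\nu$, $r$ and $T$ independent of $L$.

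An additive storage function would give a block-diagonal $Y>0$ with $Y-A_{\rm cl}YA_{\rm cl}^\top>0$ for the central model. Whatever the controller, the diagonal entry of this matrix at an odd state $x_i$ equals $-Y_{x_{i+1}x_{i+1}}<0$. So the method of [1] fails for every $\gamma$ and all multipliers.

### B. Example 2: Every common storage function is conservative

Let $0<\rho<1$ and $|\delta|\le1$, and consider

$$
x_1(k+1)=\rho x_1+w_1,\qquad x_2(k+1)=\delta x_1-\rho x_2+w_2,\qquad z=x_2 .
$$

The transfer matrix is $[\delta/(\lambda^2-\rho^2)\ \ \ 1/(\lambda+\rho)]$, whose norm is at most $\sqrt2/(1-\rho)$. Since $S(\lambda)$ is invertible on $\mathbb T$, the threshold holds for large $\tau$. After a slight thickening, our conditions certify $\gamma=2/(1-\rho)$.

A common storage function, structured or not, would also bound the gain for $\delta(k)=(-1)^k$. With $w_1$ constant, this gain is at least $(1-\rho)^{-2}$. The ratio of the two bounds is unbounded as $\rho\to1$.

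## VIII. Concluding remarks

We have turned the sufficient conditions of [1] into exact ones: at every noise level for analysis, and up to the threshold $\theta=1$ for convex synthesis. Below the threshold, independent local designs reach every performance level that a centralized linear time-invariant controller reaches. For lossless local tests of bounded radius, neither the threshold nor property A can be relaxed.

Exactness has a price. The bounds (9) are crude and very large, and the number of LMIs per vertex is exponential in the number of uncertain parameters in its neighbourhood. The controllers also have higher order and wider channels than those in [1]. Reducing these constants to practical values remains open.

## Appendix I: Proof of Lemma V.3

Put $\varepsilon:=2\nu^{-9}$. The matrices $\Phi$, $\Gamma_1$, $\Gamma_2$ and $I-\lambda^{-1}\hat A$ are polynomials in $\lambda^{-1}$, so their norm bounds extend to $|\lambda|\ge1$. The matrix $D:=\Phi_{xe}[1]-I$ is a block of $\Gamma_1(\infty)$, so $\|D\|\le\varepsilon$.

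Consider signals proportional to $\lambda^k$, with $|\lambda|\ge1$, that satisfy (11) and $y=Cx$. Then (11) reads

$$
\Phi\operatorname{col}(\zeta,y)=\operatorname{col}(\lambda^{-1}D\zeta,u).\tag{12}
$$

Put $e:=Sp$ and $f:=\zeta+\hat Bu$. Multiplying (12) by $S$ gives

$$
f=(I-\lambda^{-1}\hat A)D\zeta-\Gamma_1\operatorname{col}(\zeta,y).
$$

Since $\|y\|\le\nu\|p\|$ and $\|\zeta\|\le\|f\|+\nu\|p\|$, it follows that $\|f\|\le2\varepsilon\nu^2\|p\|$ and $\|\zeta\|\le2\nu\|p\|$.

Next, $\operatorname{col}(\zeta,y)+Rx=\operatorname{col}(e+f,0)$. Multiplying by $\Phi$ gives

$$
\Phi_e(e+f)=p+\operatorname{col}(\lambda^{-1}D\zeta,0)+\Gamma_2x .
$$

Hence $\|p-\Phi_ee\|\le3\varepsilon\nu^3\|p\|$, and therefore

$$
\|p\|\le2\nu\|e\|,\qquad\|p-\Phi_ee\|\le6\varepsilon\nu^4\|e\|.\tag{13}
$$

In particular, $e=0$ forces $p$, $\zeta$ and all stored values to vanish. So the closed loop of the central model is stable.

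Now take $\Delta\in\boldsymbol\Delta$ and $\lambda\in\mathbb T$, so that $e=w+\Delta p$. By (P3), (P1), (8) and (13),

$$
\|w\|^2-\gamma^{-2}\|z\|^2\ge\Pi_\lambda(e,p)\ge\big(\nu^{-1}-\varepsilon-6\varepsilon\nu^5(2+3\nu)\big)\|e\|^2\ge\frac{\|e\|^2}{2\nu}.\tag{14}
$$

If $w=0$, then $e=0$. Thus no compatible closed loop has an eigenvalue on $\mathbb T$. Continuity of the eigenvalues along $t\Delta$, $t\in[0,1]$, shows that all of them are stable. If $w\ne0$, then $e\ne0$ by (13), and (14) gives $\|z\|<\gamma\|w\|$. Since $\mathbb T$ is compact, the norm is less than $\gamma$. ∎

## Appendix II: Proof of Proposition VI.1

Let $\mathcal G_0$ be a connected planar graph of degree at most four, and let $q\in\{2,3\}$. We construct a problem with $\gamma=1$ that is solvable exactly when $\mathcal G_0$ is $q$-colourable.

*Construction.* The vertices of $\mathcal G$ are $(i,0),\dots,(i,q)$ for $i\in\mathcal G_0$. For $c\ge1$, we call $(i,c)$ a *channel*. We join it to $(i,0)$, and to $(i',c)$ for every neighbour $i'$ of $i$. A partition of radius $r$ on $\mathcal G_0$ induces one of radius $r+2$ on $\mathcal G$, constant over each $i$. Hence these graphs have property A.

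Let $W$ be the adjacency matrix between channels, so that $\|W\|\le4$. Fix a rational $\beta>0$ with $q-\frac12<\beta^2<q-\frac14$.

Subsystem $(i,0)$ has one state $s_i$. Channel $j=(i,c)$ has input $u_j$ and states $a_j,f_j,h_j$. With $v:=a-u$ and ${}^+$ denoting the next sample, let

$$
s_i^+=w_i^s,\qquad a_j^+=\delta_ju_j+w_j^a,\qquad f_j^+=gs_i+w_j^f,\qquad h_j^+=gv_j+w_j^h,
$$

$$
y_j=a_j+\frac{f_j}{\beta g},\qquad z=v-\epsilon\Big(a-\frac{16}{g}Wh\Big).
$$

The uncertain parameters are $\delta_j\in[-1,1]$, and the sets are thickened by $\varrho$ as in Remark II.1. We choose the rationals $\epsilon>0$ small, then $g$ large, then $\varrho$ small, depending only on $\theta$. All constants in $O(\cdot)$, and $c_1,c_2,c_3>0$, are absolute.

When $w^f=w^h=0$, at frequency $\lambda\in\mathbb T$ we have

$$
y_j=a_j+\lambda^{-1}s_i/\beta,\qquad z=v-\epsilon(a-16\lambda^{-1}Wv).\tag{15}
$$

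*Step 1: the noise condition.* Let $e=S(\lambda)p$. Then $a=\lambda^{-1}e^a$ and $h=\lambda^{-1}(gv+e^h)$, so $\|z\|\ge(1-64\epsilon)\|u\|-O(\|e\|)$. Also $\|p\|=O(g)(\|u\|+\|e\|)$ and $\|\Delta p\|\le\|u\|+O(\varrho)\|p\|$. Thus

$$
\|\Delta p\|\le\frac{1+O(g\varrho)}{1-64\epsilon}\|z\|+O(\|e\|).
$$

The fraction is less than $\theta$ for small $\epsilon$ and $\varrho$. Young's inequality then gives (5), with local size independent of $\mathcal G_0$.

*Step 2: a colouring gives a controller.* Let $\mu:=2^{-14}$. Put $m_j:=\frac12$ if $j=(i,c)$ and $i$ has colour $c$, and $m_j:=\mu$ otherwise. Use $u_j=K_jy_j$ with $K_j:=1-m_j$.

Before thickening, the closed-loop matrix is triangular in the order $s,f,a,h$, with diagonal entries $0$ and $\delta_jK_j$. It is stable, and its responses are bounded independently of $\mathcal G_0$.

Let $w^f=w^h=0$ and $\lambda\in\mathbb T$. By Young's inequality,

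$$
\begin{aligned}
|w_j^a|^2=|\lambda a_j-\delta_ju_j|^2&\ge(1-K_j)|a_j|^2-(K_j^{-1}-1)|u_j|^2\\
&=|v_j|^2-K_j^{-1}|u_j-K_ja_j|^2\\
&=|v_j|^2-K_j|s_i|^2/\beta^2 .
\end{aligned}
$$

The gains at the channels of $i$ sum to less than $q-\frac12<\beta^2$, and $|w_i^s|=|s_i|$. Therefore $\|w\|^2\ge\|v\|^2+c_1\|s\|^2$.

Let $m:=\operatorname{diag}_jm_j$. Since the colouring is proper, adjacent channels have $m_jm_l\le\mu$. So $16\|m^{1/2}Wm^{1/2}\|\le64\sqrt\mu=\frac12$. As $v=ma+O(\|s\|)$,

$$
\operatorname{Re}\,v^*(a-16\lambda^{-1}Wv)\ge\tfrac\mu4\|a\|^2-c_2\|s\|^2 .
$$

Together with (15), this gives, for small $\epsilon$,

$$
\|w\|^2-\|z\|^2\ge(c_1-2\epsilon c_2)\|s\|^2+\tfrac{\epsilon\mu}2\|a\|^2-O(\epsilon^2)(\|a\|^2+\|s\|^2)\ge c_3\epsilon\|w\|^2 .
$$

The inputs $w^f$ and $w^h$ add only $O(1/g)$ to the gain. For large $g$ and small $\varrho$, the controller therefore achieves $\gamma=1$ with a margin $\kappa$ depending only on $\theta$.

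*Step 3: a controller gives a colouring.* Let any controller achieve $\gamma=1$. In the central model, $u$ does not affect $y$, so the controller is stable. Let $Q$ be its real transfer matrix at $\lambda=1$.

Take any real $a$, $s$ and any $\delta=\operatorname{diag}_j\delta_j$. Then (15) with $\lambda=1$ and $u=Qy$ defines a constant closed-loop trajectory with $w^f=w^h=0$. Hence

$$
\|v-\epsilon(a-16Wv)\|^2\le\|a-\delta u\|^2+\|s\|^2 .\tag{16}
$$

Taking $\delta=0$ and $s=0$ gives $\|Q\|\le3$ for small $\epsilon$. Consequently,

$$
\|a-u\|^2\le\|a-\delta u\|^2+\|s\|^2+O(\epsilon)(\|a\|^2+\|s\|^2).\tag{17}
$$

Now define $m_j:=1-Q_{jj}$. We make three choices.

First, let $a$ be the $j$th unit vector, $s=0$, $\delta_j=1$, and $\delta_l=0$ for $l\ne j$. Then (17) gives $\sum_{l\ne j}Q_{lj}^2=O(\epsilon)$.

Second, let $a=-1$ on the channels of $i$ and $s_i=2\beta$, with all other entries zero, and let $\delta=-I$. Then $y$ is the indicator of these channels, and (17) gives $\sum_cu_{(i,c)}\le\beta^2+O(\epsilon)$. Thus

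$$
\sum_cm_{(i,c)}\ge q-\beta^2-O(\sqrt\epsilon)\ge\tfrac15 .
$$

Give $i$ a colour $c$ with $m_{(i,c)}\ge\frac1{15}$.

Third, suppose that two neighbours receive the same colour, with channels $j$ and $l$. Let $a$ be the indicator of $\{j,l\}$, $s=0$ and $\delta=I$. The right side of (16) is then $\|v\|^2$, so

$$
0\le v^\top(a-16Wv)=m_j+m_l-32m_jm_l+O(\sqrt\epsilon).
$$

Since $m_j+m_l\le30m_jm_l$, this is at most $-\frac2{225}+O(\sqrt\epsilon)$. That is impossible for small $\epsilon$, so the colouring is proper.

*Step 4: conclusion.* Deciding $3$-colourability of planar graphs of degree at most four is NP-complete [20]. The construction, including the data of Remark II.1, takes polynomial time. This proves the second claim.

For the first claim, let $q=2$ and let $\mathcal G_0$ be an odd cycle, much longer than the radius of the test. By Step 3, no controller exists, so some vertex rejects. Remove from $W$ the entries of one edge of $\mathcal G_0$ far from that vertex, keeping $\mathcal G$ and the sets $\Sigma_{\mathcal D}^i$. The vertex sees no change and still rejects. But a path is $2$-colourable, so Step 2 gives a controller with margin $\kappa$. Hence the test is not lossless. ∎

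## Appendix III: Proof of Proposition VI.2

There is an $\eta_0\in(0,1]$ such that, for every $r$, some graph in the class has $\eta(r+1)\ge\eta_0$. Fix $r$ and such a graph, and put $\rho:=1-\eta_0^2/4$. We first construct a matrix whose norm cannot be seen locally. This is a nearest-neighbour version of one direction of Sako's theorem [15].

Let $\mathcal K$ be the convex cone of pairs

$$
\big((K_{ii})_{i\in\mathcal V},\,(K_{ij}-t_{ij})_{(i,j)\in\mathcal E}\big),
$$

where $t_{ij}\ge0$ and $K=\sum_cK^c$, with each $K^c$ positive semidefinite and supported on $\mathcal B_c^{r+1}$. The cone is closed, because the diagonal of $K$ bounds every $K^c$. It does not contain $(\mathbf 1,\rho\mathbf 1)$. Otherwise $\varphi_c(i):=(K^c_{ii})^{1/2}$ would be a partition showing $\eta(r+1)^2\le2-2\rho<\eta_0^2$.

Separating this point from $\mathcal K$ gives a diagonal matrix $D$ and a symmetric, entrywise nonnegative matrix $W$ supported on $\mathcal E$, with two properties. The matrix $D-W$ is positive semidefinite on every $\mathcal B_c^{r+1}$, and $\operatorname{tr}D<\rho\,\mathbf 1^\top W\mathbf 1$. Increasing $D$ slightly, we may assume $D>0$.

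The nonnegative symmetric matrix $D^{-1/2}WD^{-1/2}$ then has norm greater than $1/\rho$, while its restrictions to these balls have norm at most one. Normalize it to a matrix $A$ of norm one. By the Perron–Frobenius theorem, $A$ has eigenvalue $1$. The matrices $A^c:=I_{\mathcal B_c^{r+1}}AI_{\mathcal B_c^{r+1}}$ have norm less than $\rho$.

Consider scalar subsystems with $B=0$, $y=z=x$, $E_i=0$ and $\gamma=8/\eta_0^2$. Their local size is bounded in terms of the degree. With state matrix $A^c$, the zero controller achieves $\gamma$ with margin $\kappa=4/\eta_0^2$, so vertex $c$ must accept. The rows of $A$ and $A^c$ agree on $\mathcal B_c^r$, so every vertex also accepts $A$. Since $B=0$, no controller stabilizes $A$, and the test is not lossless. ∎
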